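# Rest Without Consensus: Which Memories Let Tokens Settle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mamba-2 head is causal linear attention whose mask is generated by a scalar recurrence, a structure that was introduced for speed. Existing results on the motion of normalized tokens across layers assume that the interaction kernel is attractive in some sense, and conclude that the tokens reach consensus. A kernel may also be repulsive and nonsymmetric, and then the tokens could chase one another forever. Do they, and does the answer depend on the mask?

We prove that, with weights shared across layers, the tokens of a selective head converge exponentially for almost every kernel and input. No sign or symmetry condition is needed. This property characterizes the recurrence: among all positive, fading masks that depend only on the lag, every non-geometric one produces perpetual rotation for an open set of kernels. We also describe what replaces consensus when the kernel is repulsive. The limit fills the embedding space uniformly along the sequence. For nearly isotropic kernels it forms a frame that turns, from one block of tokens to the next, like a free rigid body.

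## I. Introduction

Selective state space models (SSMs) [1] process a sequence through a memory of fixed size. In Mamba-2 [2], each head multiplies this memory by one scalar per token, so that the head is causal linear attention with a particular mask. Other masks, such as power laws or sums of exponentials, define equally valid sequence models. The usual reason to prefer the scalar recurrence is its cost.

Such models can also be compared by following their tokens across layers, as was done for transformers in [3]. Under causal softmax attention with identity values, almost every input collapses onto its first token, whatever the query and key matrices [4]. Softmax weights are positive, whereas those of an SSM take either sign. Token dynamics in SSMs were first studied without normalization [5]. On the sphere, Silvestre, Rodríguez Abella and Tabuada [6] proved local stability of consensus when the kernel is positive on average, and studied its domain of attraction for positive definite kernels. For gates shared across channels, Nguyen et al. [7, Thm. 3.6] obtained almost global consensus when the kernel is symmetric and positive on the first token. Cheng et al. [8] gave finite-depth bounds that allow nonsymmetric kernels, under a positivity condition on the initial interactions.

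Each of these consensus results starts from attraction. Without it there is no evident reason for the tokens to stop moving, and unmasked linear attention is known to oscillate for suitable value matrices [9]. This leads to our question: *which causal masks bring the tokens to rest, regardless of the kernel?*

The paper makes three contributions.

1. The selective mask of Mamba-2 brings all tokens to rest, for almost every kernel and input (Theorem IV.1).
2. A positive, fading mask that depends only on the lag has this property in every dimension if and only if it is geometric, that is, generated by a scalar recurrence (Theorem V.1 and Corollary V.1).
3. For repulsive kernels, we prove that the limit does not collapse, and we identify its law of motion along the sequence in the nearly isotropic case (Theorems VI.1 and VI.2).

We borrow several tools. The exclusion of unstable equilibria in causal dynamics appears in [4], [7]. The memory matrix below, and its link with the power method for positive semidefinite kernels, appear in [8]. The algebraic step is Brauer's rank-one theorem [10], which underlies Wielandt deflation. To our knowledge, it had not been observed that the recurrence performs this deflation.

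### Notations

We write $\mathbb R^+=\,]0,\infty[$, $\mathbb I_n$ for the identity, $e_k$ for the coordinate vectors, and $\odot$ for the entrywise product. The projection onto the unit sphere $\mathbb S^{n-1}$ is $\pi(y)=y/|y|$, with tangent map $T_z\pi=\mathbb I_n-zz^\top$ at $z\in\mathbb S^{n-1}$. An eigenvalue is *semisimple* if its algebraic and geometric multiplicities agree. "Almost every" refers to Lebesgue measure on matrices and to volume on products of spheres.

## II. Dynamics of masked linear attention

### A. The model

Let $n\ge2$, and let $S\in\mathbb R^{n\times n}$ be the interaction kernel, denoted $S_{BC}=S_C^\top S_B$ in [6]. Put
$$s(y,z)=y^\top Sz,\qquad q(z)=s(z,z).$$
We call $S$ *repulsive* if $q<0$ on the sphere. The tokens $z_1,\dots,z_\ell\in\mathbb S^{n-1}$ start from the input $X=(x_1,\dots,x_\ell)$ and evolve with the depth $t$ according to
$$\boxed{\dot z_i=T_{z_i}\pi\cdot\sum_{j<i}\lambda_{ij}\,s(z_i,z_j)\,z_j.}\tag{1}$$
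We consider two families of masks $(\lambda_{ij})$.

**Definition II.1 (Masks).**

1. The *selective mask* is $\lambda_{ij}=\Delta(z_j)\prod_{l=j+1}^i a(z_l)$ for $j\le i$, where $\Delta(z)=\operatorname{softplus}(W_\Delta z+b_\Delta)$ and $a(z)=\exp(-\alpha\Delta(z))$. The weights $W_\Delta\in\mathbb R^{1\times n}$ and $b_\Delta,\alpha\in\mathbb R$ are arbitrary.
2. A *lag mask* is $\lambda_{ij}=f(i-j)$, where $f:\{1,2,\dots\}\to\mathbb R^+$ tends to zero. It is *geometric* if $f(k)=\Delta\rho^k$ for constants $\Delta>0$ and $\rho\in\,]0,1[$.

Geometric masks are the selective masks with $W_\Delta=0$ and $\alpha>0$.

With the selective mask, (1) is the continuous-time model of [6] for a single head and time-invariant weights. The diagonal matrices $D_{ij}$ of that model are then $\lambda_{ij}\mathbb I_n$, and the term $j=i$ is removed by the projection. As in [6], the output gate and the SiLU are omitted.

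### B. Cascade form

For both families, (1) can be written as
$$\boxed{\dot z_i=a(z_i)\,T_{z_i}\pi\cdot H_{i-1}z_i,}\tag{2}$$
where $a>0$ is smooth and the matrix $H_{i-1}$ is a smooth function of $z_1,\dots,z_{i-1}$ alone. For a lag mask, take $a\equiv1$ and $H_{i-1}=\sum_{j<i}f(i-j)z_jz_j^\top S^\top$. For the selective mask, take
$$H_i=C_iS^\top,\qquad C_i=a(z_i)\,C_{i-1}+\Delta(z_i)\,z_iz_i^\top,\qquad C_0=0.\tag{3}$$

A configuration $(w_1,\dots,w_\ell)$ is an equilibrium exactly when each $w_i$ is an eigenvector of $H_{i-1}$. Whenever tokens have limits $w_j$, the matrices $H_i$ and $C_i$ are understood to be evaluated at those limits.

## III. Asymptotic behavior of one token

This section determines the behavior of a token once its predecessors have converged. The first lemma is a standard fact of asymptotic integration (cf. [12]), and is proved in the Appendix.

**Lemma III.1 (Tracking).** *Let $\dot z=a(t)\,T_z\pi\cdot(H+E(t))z$, where $a$ and $E$ are continuous, $a$ lies between two positive constants, and $E\to0$ exponentially. Then there is $\xi\ne0$ such that $z(t)-\pi\big(\exp(H\int_0^ta)\,\xi\big)\to0$ exponentially.*

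We also use [11, Thm. 2]: for a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point with a multiplier of modulus greater than one form a null set. The fixed points need not be isolated.

**Proposition III.1 (The next token).** *For each system of the form (2), the following holds for almost every input and every $i$. Suppose that $z_1,\dots,z_{i-1}$ converge exponentially.*

1. *If $H_{i-1}$ has real spectrum and its largest eigenvalue is semisimple, then $z_i$ converges exponentially to an eigenvector for that eigenvalue.*
2. *Suppose that $a\equiv1$, that $H_{i-1}$ has a simple pair of nonreal eigenvalues, and that its other eigenvalues are real and smaller than the real part of the pair. Then $z_i$ approaches a periodic motion around a great circle.*

*Proof.* The first $i$ tokens form a closed subsystem, whose Jacobian is block triangular. At an equilibrium with $H_{i-1}w_i=\nu w_i$, its last diagonal block is
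$$a(w_i)\,T_{w_i}\pi\cdot(H_{i-1}-\nu\mathbb I_n)\big|_{w_i^\perp}.$$
This block has eigenvalues $a(w_i)(\mu-\nu)$, where $\mu$ runs over the remaining eigenvalues of $H_{i-1}$. Apply the cited theorem to the time-one map of each subsystem. Outside a null set of inputs, $z_i$ can then converge only to an eigenvector whose eigenvalue has maximal real part.

Take $\xi$ from Lemma III.1. If $\xi$ has components only in generalized eigenspaces of real eigenvalues, then
$$e^{tH_{i-1}}\xi=e^{\nu t}\big(p(t)+O(e^{-\eta t})\big)$$
for some $\eta>0$. Here $p$ is a vector polynomial whose leading coefficient is an eigenvector for $\nu$. Hence $z_i$ converges to such an eigenvector.

In case 1, $\nu$ must therefore be the largest eigenvalue. It is semisimple, so $p$ is constant and the convergence is exponential. In case 2, convergence is excluded, so $\xi$ has a nonzero component in the plane of the nonreal pair. This component dominates, and its direction rotates periodically. ∎

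To start the induction over the tokens, let $F_k=\operatorname{span}(x_1,\dots,x_k)$ and $\delta_k=\det(s(x_i,x_j))_{i,j\le k}$. If $\delta_1,\dots,\delta_k\neq0$, there are unit vectors $v_1,\dots,v_k$, unique up to sign, with
$$v_j\in F_j,\qquad s(v_j,y)=0\quad\text{for all }y\in F_{j-1}.\tag{4}$$
They form a basis of $F_k$ in which the matrix of $s$ is triangular. In particular, $q(v_j)\ne0$.

**Lemma III.2 (The first tokens).** *Consider either family of masks. For almost every input with $\delta_1,\dots,\delta_k\ne0$ and $q(v_1),\dots,q(v_{k-1})<0$, we have $z_j\to\pm v_j$ exponentially for $j\le k$.*

*Proof.* Assume the claim for the tokens before $j$. Then $H_{j-1}$ maps $\mathbb R^n$ into $F_{j-1}$. By (4), its restriction to $F_{j-1}$ is triangular with negative diagonal. Its largest eigenvalue is therefore $0$, which is semisimple with eigenspace $\{y: s(y,F_{j-1})=0\}$. The flow (1) keeps $z_j$ in $F_j$, so Proposition III.1 gives $z_j\to\pm v_j$. ∎

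## IV. Convergence under the selective mask

After $n$ tokens, $H_i$ is typically the product of a positive definite matrix and a nonsymmetric one. Such a product can have nonreal eigenvalues. The recurrence (3) rules them out at every equilibrium.

**Lemma IV.1 (Deflation).** *Consider the selective mask. Let $H_{i-1}$ have eigenvalues $\mu_1,\dots,\mu_n$, listed with multiplicity, and let $H_{i-1}w_i=\mu_kw_i$. Then $H_i$ has eigenvalues*
$$\boxed{\mu_k'=a(w_i)\mu_k+\Delta(w_i)q(w_i),\qquad\mu_l'=a(w_i)\mu_l\quad(l\neq k),}\tag{5}$$
*and $H_iw_i=\mu_k'w_i$. In particular, at an equilibrium every $H_i$ has real spectrum.*

*Proof.* By (3), $H_i=a(w_i)H_{i-1}+\Delta(w_i)\,w_i(Sw_i)^\top$. The line $\mathbb Rw_i$ is invariant, with eigenvalue $\mu_k'$, and the rank-one term induces zero on $\mathbb R^n/\mathbb Rw_i$. This is Brauer's argument [10]. The last claim follows by induction from $H_0=0$. ∎

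Two eigenvalues in (5) may still collide and form a Jordan block. The next token could then converge too slowly for the induction to continue. The following result, proved in the Appendix by analytic continuation from symmetric kernels, shows that collisions are exceptional.

**Proposition IV.1 (No collisions).** *Fix a selective mask and $\ell\ge n$. For almost every $(S,x_1,\dots,x_n)$, the following holds for $n\le i\le\ell$. At every equilibrium $(w_1,\dots,w_i)$ with $w_j=\pm v_j$ for $j\le n$, the matrix $H_i$ has $n$ distinct eigenvalues.*

We call an equilibrium *dominant* if each $w_i$ is an eigenvector for the largest eigenvalue of $H_{i-1}$.

**Theorem IV.1 (The tokens come to rest).** *Fix $n$, $\ell$ and any selective mask. For almost every $S\in\mathbb R^{n\times n}$ and almost every input, the solution of (1) converges exponentially to a dominant equilibrium.*

*Proof.* By causality we may assume $\ell>n$. By Fubini's theorem we may also assume that $\delta_1,\dots,\delta_n\neq0$ and that the conclusions of Propositions III.1 and IV.1 hold.

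Suppose first that $q(v_k)>0$ for some $k$, and take the least such $k$. Lemma III.2 covers the first $k$ tokens. By (5), $H_k$ has exactly one positive eigenvalue, which is simple and has eigenvector $v_k$. Proposition III.1 and (5) preserve this property at every later step, so all tokens converge as claimed.

In the main case, $q(v_k)<0$ for all $k\le n$. We use induction on the token index.

**Base case.** By Lemma III.2, $z_j\to\pm v_j$ exponentially for $j\le n$, and these limits form a dominant equilibrium.

**Inductive step.** Suppose that the first $i\ge n$ tokens converge exponentially to a dominant equilibrium. The spectrum of $H_i$ is real by Lemma IV.1 and simple by Proposition IV.1. By Proposition III.1, $z_{i+1}$ converges exponentially to an eigenvector for its largest eigenvalue. ∎

**Remark IV.1 (Kernels of low rank).** The conclusion also holds for $S=S_C^\top S_B$ and almost every $S_B,S_C\in\mathbb R^{m\times n}$ with $m<n$. Here $\delta_1,\dots,\delta_m\neq0$ almost everywhere, and the only new case is $q(v_1),\dots,q(v_m)<0$. Then $H_m$ has $m$ negative eigenvalues and vanishes on $\ker S^\top$, which has dimension $n-m$. Thus its largest eigenvalue is $0$ and is semisimple. Since $q=0$ on $\ker S^\top$, (5) preserves this situation.

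## V. Oscillation under every other lag mask

Lemma IV.1 uses the fact that all earlier tokens are discounted by one common factor. We now show that any lag mask lacking this property admits oscillations. The algebraic content is the next proposition, whose proof is in the Appendix.

**Proposition V.1 (A dominant nonreal pair).** *Let $f$ be a lag mask that is not geometric. There are $n$, an index $i\in\{n+2,n+3\}$ and an upper triangular repulsive kernel $S$ with the following properties. Set $w_j=e_j$ for $j\le n$.*

1. *For $n<j<i$, the matrix $H_{j-1}$ has simple real spectrum. We take $w_j$ to be a unit eigenvector for its largest eigenvalue.*
2. *The matrix $H_{i-1}$ has a simple nonreal pair. Its other eigenvalues are real, simple and smaller than the real part of the pair.*

**Theorem V.1 (Perpetual rotation).** *Let $f$ be a lag mask that is not geometric. There are $n$, $\ell$, a nonempty open set $\mathcal S$ of repulsive kernels and a nonempty open set $\mathcal X$ of inputs with the following property. For each $S\in\mathcal S$ and almost every $X\in\mathcal X$, the last token approaches a periodic motion around a great circle.*

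*Proof.* Take the data of Proposition V.1, with $\ell=i$ and $x_j=e_j$ for $j\le n$. Since $S$ is upper triangular, (4) gives $v_j=\pm e_j$.

Near this point, the lines spanned by the $v_j$ depend continuously on $(S,x_1,\dots,x_n)$, with $S$ ranging over all matrices. Simple real eigenvalues stay real under small real perturbations, and their eigenlines vary continuously. Hence properties 1 and 2 persist, with $v_j$ in place of $e_j$, on a product of neighborhoods.

Lemma III.2 now covers the first $n$ tokens. Part 1 of Proposition III.1 covers the tokens $n<j<\ell$, and part 2 covers the last one. ∎

Theorems IV.1 and V.1 together answer our question for lag masks.

**Corollary V.1 (Characterization of the recurrence).** *For a lag mask $f$, the following are equivalent.*

1. *For all $n$ and $\ell$, the tokens converge for almost every kernel and almost every input.*
2. *The mask is geometric.*

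The dimension in Theorem V.1 depends on $f$. Section VII gives a large class of masks for which $n=2$ suffices.

## VI. The limit for repulsive kernels

For a selective mask and a repulsive kernel, (5) shows that the eigenvalues of $H_i$ at an equilibrium are nonpositive. We call the numbers $d_k=-\mu_k$ the *loads*. At a dominant equilibrium, each token discounts all the loads and raises a smallest one. This prevents any direction from being abandoned.

**Theorem VI.1 (No collapse).** *Consider a selective mask with $\alpha>0$ and a repulsive kernel. There are $N$ and $c>0$, depending only on the weights, such that every dominant equilibrium satisfies*
$$\sum_{j=i+1}^{i+N}w_jw_j^\top\succeq c\,\mathbb I_n,\qquad 0\le i\le\ell-N.$$

*Proof.* On the sphere we have bounds $q\le-\gamma<0$, $0<\Delta_-\le\Delta\le\Delta_+$ and $0<a_-\le a\le a_+<1$.

We claim that, for $1\le k\le\min(i,n)$, at least $k$ loads of $H_i$ are at least $\gamma\Delta_-a_-^{k-1}$. By (5), the raised load is at least $\gamma\Delta_-$. The others are the $n-1$ largest loads of $H_{i-1}$, multiplied by at least $a_-$. The claim follows by induction on $i$.

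For $i\ge n$, the determinant $\det C_i=\prod_kd_k/|\det S|$ is therefore bounded below by a positive constant. Also, $C_i\succeq0$ and $\operatorname{tr}C_i\le\Delta_+/(1-a_+)$ for all $i$. Hence $C_i\succeq c_1\mathbb I_n$ for $i\ge n$, with $c_1>0$ depending only on the weights. Finally, (3) gives
$$C_{i+N}\preceq a_+^NC_i+\Delta_+\sum_{j=i+1}^{i+N}w_jw_j^\top .$$
Choose $N\ge n$ with $a_+^N\Delta_+/(1-a_+)\le c_1/2$. ∎

In control terms, the limit is a persistently exciting sequence. We can say much more when the repulsion is isotropic.

**Assumption VI.1.** The mask is geometric with ratio $\rho$, and $S=-(\mathbb I_n+\varepsilon\Omega)$ with $\Omega^\top=-\Omega$ and $\varepsilon\ge0$. The length satisfies $\ell\ge n$.

Define a symmetric matrix $J$ with zero diagonal by
$$J_{kl}=\frac{2(1-\rho^n)}{(1-\rho^{|k-l|})(1-\rho^{\,n-|k-l|})},\qquad k\ne l.$$
Let $U(0)$ be the orthogonal matrix obtained from $x_1,\dots,x_n$ by the Euclidean Gram–Schmidt process, and let $U(\theta)$ solve
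$$\boxed{\frac{dU}{d\theta}=U\,\big(J\odot(U^\top\Omega U)\big).}\tag{6}$$
The solution remains orthogonal, and $M=U^\top\Omega U$ satisfies Euler's equation $dM/d\theta=[M,J\odot M]$. Thus (6) is the motion of a generalized free rigid body in the sense of Arnold [13]. Its angular momentum in space is $\Omega$, and its inertia is determined by $\rho$.

**Theorem VI.2 (A rigid body along the sequence).** *Under Assumption VI.1, the tokens converge exponentially for almost every input, and their limits satisfy the following.*

1. *For each $\Theta>0$ there is $K=K(n,\rho,\Omega,\Theta)$ such that, if $\varepsilon\le1$,*
$$\min_\pm\big|w_{pn+k}\pm U(\varepsilon p)\,e_k\big|\le K\varepsilon$$
*whenever $p\ge0$, $1\le k\le n$, $pn+k\le\ell$ and $\varepsilon p\le\Theta$.*
2. *Let $n=2$ and $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For every $\varepsilon$ and $2\le i<\ell$, the angle $\psi_i$ from $w_i$ to $w_{i+1}$ satisfies*
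$$\cot\psi_i=\varepsilon\,\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^i}{1-(-\rho)^i}.$$

*Proof.* Rescale time so that $\Delta=1$, and use (3) with $a\equiv\rho$.

**The loads.** Since $q\equiv-1$ on the sphere, Lemma III.2 covers the first $n$ tokens. Give the label $k$ to the load raised by token $k\le n$. Suppose that the first $i\ge n$ tokens have raised the loads in cyclic order. For $0\le h<n$, the load last raised by token $i-h$ is then
$$\sum_{p\ge0,\ h+pn<i}\rho^{h+pn}=\frac{\rho^h}{1-\rho^n}+O(\rho^i).\tag{7}$$
These numbers are at least $\rho^{n-1}$, and each is at most $\rho$ times the previous one. They are therefore separated uniformly in $i$, and the smallest has $h=n-1$. By Proposition III.1, the next token converges exponentially and continues the cyclic order. This proves convergence.

**The angles.** For $i\ge n$, the matrix $C_i$ is symmetric and invertible. Let $u_k$ be a unit eigenvector of $H_i$ with load $d_k$. Then $S^\top u_k=-d_kC_i^{-1}u_k$, so that
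$$d_l\,s(u_k,u_l)=d_k\,s(u_l,u_k).$$
With $\omega_{kl}=u_k^\top\Omega u_l$, this gives for $k\neq l$
$$u_k^\top u_l=\varepsilon\omega_{kl}\frac{d_k+d_l}{d_k-d_l},\qquad s(u_l,u_k)=\frac{2\varepsilon\omega_{kl}\,d_l}{d_l-d_k}.\tag{8}$$
For part 2, take $u_k=w_i$ and $u_l=w_{i+1}$. Then $u_k^\top u_l=\cos\psi_i$ and $\omega_{kl}=\sin\psi_i\ne0$. By (7), $d_k\pm d_l=\sum_{h=0}^{i-1}(\pm\rho)^h$, and the formula follows.

**The frame.** When token $i+1$ raises load $k$, the eigenvector $u_k$ is unchanged. By (3), each other eigenvector becomes
$$\pi(u_l+c_{kl}u_k),\qquad c_{kl}=\frac{s(u_l,u_k)}{d_k'-d_l'},$$
where primes denote the new loads. Let $h\in\{1,\dots,n-1\}$ be congruent to $k-l$ modulo $n$. By (7), up to $O(\rho^i)$,
$$\frac{d_l}{d_l-d_k}=\frac1{1-\rho^{n-h}},\qquad d_k'-d_l'=\frac{1-\rho^h}{1-\rho^n}.$$
Hence (8) gives $c_{kl}=\varepsilon\omega_{kl}(J_{kl}+O(\rho^i))$ and $|u_l+c_{kl}u_k|=1+O(\varepsilon^2)$.

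Let $U_p=(u_1,\dots,u_n)$ after $pn$ tokens. Composing $n$ consecutive updates yields
$$U_{p+1}=U_p+\varepsilon\,U_p\big(J\odot(U_p^\top\Omega U_p)\big)+O(\varepsilon^2+\varepsilon\rho^{pn}).$$
The matrix $H_n$ has simple spectrum and depends smoothly on $\varepsilon\in[0,1]$ and on the orthogonal matrix $U(0)$. With suitable signs, $U_1=U(0)+O(\varepsilon)$, uniformly in the input.

The recursion is thus Euler's method for (6) with step $\varepsilon$, and its errors sum to $O(\varepsilon)$ over $\varepsilon p\le\Theta$. The discrete Grönwall inequality gives $U_p=U(\varepsilon p)+O(\varepsilon)$. Finally, $w_{pn+k}=\pm U_{p}e_k+O(\varepsilon)$ for $p\ge1$, and $w_k=\pm v_k=\pm U(0)e_k+O(\varepsilon)$. ∎

**Remark VI.1 (A rotary code).** For $\varepsilon=0$, the limit repeats one orthonormal frame, up to signs. For $n\le3$, all off-diagonal entries of $J$ agree, so $U(\theta)=\exp(\theta J_{12}\Omega)\,U(0)$. This has the form of a rotary positional encoding [14], although the model contains none. In the plane, part 2 gives its frequency exactly, and the frequency does not depend on the input.

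## VII. Two planar examples

### A. Two decay rates

Write $r(k)=f(k+1)/f(k)$, and suppose that $r(2)>r(1)$. This holds for power laws, and for $f(k)=\rho_1^k+\rho_2^k$ whenever $\rho_1\ne\rho_2$. Set
$$\eta=\frac{f(1)}{2f(2)},\qquad\kappa=r(2)+\eta\,(1+r(1)),\qquad S=\begin{pmatrix}-1&\kappa-r(1)\\0&-\kappa\end{pmatrix}.$$
For $w_1=e_1$ and $w_2=e_2$, the dominant eigenvector of $H_2$ is $(1,1)$. In the basis $\{(1,1),e_2\}$,
$$H_3=f(2)\begin{pmatrix}-\kappa&-\eta\kappa\\ r(2)-r(1)&-\kappa\end{pmatrix},$$
which has nonreal eigenvalues. As in Theorem V.1, the fourth token rotates forever for all nearby kernels and almost all inputs with $(x_1,x_2)$ near $(e_1,e_2)$.

### B. Two heads

Sharing the gates across channels is also necessary in Theorem IV.1. Consider the model of [6],
$$\dot z_i=T_{z_i}\pi\cdot\sum_{j\le i}s(z_i,z_j)D_{ij}z_j,$$
with $D_{ij}=2^{j-i}\operatorname{diag}(5,4)$ and $S=\left(\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right)$. One channel dominates at every lag, as required in [6].

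Since $q\equiv-1$, this system has the form (2) with $a\equiv1$ and $H_{i-1}=-D_{ii}+\sum_{j<i}D_{ij}z_j(Sz_j)^\top$. For almost every input, Proposition III.1 gives successively
$$w_1=\pm e_2,\quad H_1=\begin{pmatrix}-5&0\\2&-6\end{pmatrix},\quad w_2=\pm\frac{(1,2)}{\sqrt5},\quad H_2=\begin{pmatrix}-9/2&-3/2\\9/5&-37/5\end{pmatrix}.$$
The discriminant of $H_2$ is $-239/100$, so the third token rotates forever.

The pair $(w_1,w_2)$ is a hyperbolic sink, at which the angular velocity of the third token never vanishes. Rotation therefore persists, on an open set of inputs, under small changes of all the weights.

## VIII. Conclusion

The scalar recurrence of Mamba-2 has a dynamical role besides its computational one. It keeps the spectrum of the limiting memory real, and so brings the tokens to rest even when they repel each other. No other positive, fading lag mask does so in every dimension. Under repulsion, the resting configuration spans the whole space in every sufficiently long window.

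These results concern the continuous-depth model with time-invariant weights and no output gate, and they leave aside null sets of kernels and inputs. We have not tested them on trained models.

## Appendix

*Proof of Lemma III.1.* After a change of time, $a\equiv1$ and $E(t)=O(e^{-\eta t})$ for some $\eta>0$. Then $z=\pi(y)$, where $\dot y=(H+E)y$ and $y(0)=z(0)$. The exponent $\chi=\limsup_{t\to\infty}t^{-1}\log|y(t)|$ is finite, since the coefficients are bounded.

Choose $\beta\in\,]\chi-\eta,\chi[$ that is not the real part of an eigenvalue of $H$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $\beta$. Since $Ey=O(e^{\beta t})$, the function
$$g(t)=\int_0^te^{(t-u)H}\Pi_-E(u)y(u)\,du-\int_t^\infty e^{(t-u)H}\Pi_+E(u)y(u)\,du$$
is $O(e^{\beta t})$ and solves $\dot g=Hg+Ey$. Hence $y=e^{tH}\xi+g$ for some $\xi$.

As $\chi>\beta$, we must have $\Pi_+\xi\ne0$. Therefore $|e^{tH}\xi|\ge ce^{\beta't}$ for some $c>0$ and $\beta'>\beta$, and the claim follows. ∎

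*Proof of Proposition IV.1.* We work in the open set of full measure where $\delta_1,\dots,\delta_n\ne0$. The exceptional parameters form a closed subset of it, because the spheres are compact. This justifies the uses of Fubini's theorem below.

Fix independent $x_1,\dots,x_n$. The frames $V=(v_1,\dots,v_n)$ of unit vectors with $v_k\in F_k\setminus F_{k-1}$ form a manifold of dimension $n(n-1)/2$. Condition (4) says that $G=V^\top SV$ is upper triangular. The map $(V,G)\mapsto S=V^{-\top}GV^{-1}$ is smooth between manifolds of dimension $n^2$, so it sends null sets to null sets. It is therefore enough to fix $V$ and prove the claim for almost every $G$. Write
$$G=Q+\theta G',\qquad\theta\in\mathbb R,$$
with $Q$ diagonal and $G'$ strictly upper triangular.

**The symmetric kernel $\theta=0$.** Call $(w_1,\dots,w_i)$ a *word* if $w_j=\pm v_j$ for $j\le n$ and all entries lie in $\{\pm v_1,\dots,\pm v_n\}$. For a word and $\theta=0$,
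$$H_iv_k=Q_{kk}\Big(\sum_{j\le i,\ w_j=\pm v_k}\lambda_{ij}\Big)v_k .$$
The sums are positive and do not depend on $Q$. For $Q$ outside finitely many hyperplanes, these eigenvalues are therefore distinct for all words of length at most $\ell$. Fix such a $Q$, and any $G'$.

**Continuation in $\theta$.** We claim that, for $n\le i\le\ell$, there are finitely many real-analytic curves of equilibria $\theta\mapsto(w_1(\theta),\dots,w_i(\theta))$, defined on $\mathbb R$, with three properties:

- (a) Each curve is a word at $\theta=0$.
- (b) Along each curve, the eigenvalues of $H_i$ are given by real-analytic functions $\mu_1,\dots,\mu_n$.
- (c) Outside a countable set of $\theta$, every equilibrium of length $i$ that starts with $\pm v_1,\dots,\pm v_n$ lies on one of the curves.

By (a), the functions in (b) are distinct at $\theta=0$. They are then distinct outside a countable set.

For $i=n$, take the $2^n$ constant curves. Here $H_n$ is triangular in the basis $V$, with eigenvalues $\lambda_{nk}Q_{kk}$.

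Now take a curve of length $i$ and an index $k$. Some column of the adjugate of $H_i-\mu_k\mathbb I_n$ is not identically zero, and it is an eigenvector wherever it is nonzero. Near each of its zeros $\theta_0$, divide it by the highest common power of $\theta-\theta_0$. This gives an analytic curve of eigenlines on all of $\mathbb R$. Since $\mathbb R$ is simply connected, it lifts to an analytic unit eigenvector $u_k(\theta)$.

Extend the curve by $w_{i+1}=\pm u_k$, for every $k$ and both signs. Property (a) holds because, at $\theta=0$, the matrix $H_i$ is diagonal in the basis $V$ with simple spectrum. Property (b) follows from (5), since $a$ and $\Delta$ are analytic. Property (c) holds because the $\pm u_k$ are the only unit eigenvectors wherever the spectrum is simple. This proves the claim.

The exceptional strictly upper triangular parts of $G$ thus meet each line through the origin in a countable set. By polar coordinates they form a null set. ∎

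The proof of Proposition V.1 uses the following criterion.

**Lemma A.1 (Splitting a double eigenvalue).** *Let $P(\tau,\beta)$ be a real $3\times3$ matrix, continuous near $(0,A)$, with $P(0,\beta)=\operatorname{diag}(A,\beta,D)$ and $D>A$. For $k,l\in\{1,2\}$, put*
$$\tilde P_{kl}(x)=P_{kl}+\frac{P_{k3}P_{3l}}{x-P_{33}}.$$
*Suppose that $\tilde P_{12}(x)\tilde P_{21}(x)<0$ for all $(\tau,\beta,x)$ near $(0,A,A)$ with $\tau>0$. Then there are points $(\tau,\beta)$ arbitrarily close to $(0,A)$ at which the two eigenvalues of $P$ near $A$ are nonreal.*

*Proof.* Fix a small $\delta>0$, and let $|\beta-A|\le\delta$ and $|x-A|\le2\delta$. For small $\tau$, each function $x-\tilde P_{kk}(x)$ is increasing and has one zero $\xi_k$, which is continuous in $\beta$. As $\tau\to0$, we have $\xi_1\to A$ and $\xi_2\to\beta$ uniformly. By the intermediate value theorem, some $\beta$ gives $\xi_1=\xi_2$. For this $\beta$,
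$$\frac{\det(x\mathbb I_3-P)}{x-P_{33}}=(x-\tilde P_{11})(x-\tilde P_{22})-\tilde P_{12}\tilde P_{21}>0$$
on the whole interval. Two eigenvalues lie within $2\delta$ of $A$ when $\tau$ is small, so they are nonreal. ∎

*Proof of Proposition V.1.* Write $S=-B^\top$, with $B$ lower triangular, and put
$$L_j=-H_{j-1}=\sum_{p<j}f(j-p)\,w_pw_p^\top B.$$
The relevant eigenvalues of $L_j$ are those of smallest real part.

We use three *active* positions $1=p_1<p_2<p_3=n$. Off-diagonal entries of $B$ are allowed only between active positions. Every other position $p\le n$ contributes the decoupled eigenvalue $f(j-p)B_{pp}$. We choose these $B_{pp}$ last, so that their eigenvalues are distinct and very large.

It remains to construct the active $3\times3$ block. We denote it again by $B$, its coordinate vectors by $e_1,e_2,e_3$, and its diagonal by $b_1,b_2,b_3>0$. Its off-diagonal entries will be $O(\tau)$, so $S$ is repulsive for small $\tau$. Recall that $r(k)=f(k+1)/f(k)$. The sign $\sigma\in\{-1,+1\}$ is chosen at the end of each case.

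**Case 1: $r$ is not constant on $\{2,3,\dots\}$.** There is $k\ge2$ such that $r(n)\ne r(k)$ for infinitely many $n$. Since $f\to0$, we can choose such an $n>k$ with $r(k)f(n)<f(1)$. Let $p_2=n+1-k$, and set
$$\begin{aligned}\Phi&=\operatorname{diag}(f_1,f_2,f_3)=\operatorname{diag}(f(n),f(k),f(1)),\\ R&=\operatorname{diag}(r_1,r_2,r_3)=\operatorname{diag}(r(n),r(k),r(1)).\end{aligned}$$

Put $A=r_1f_1+f(1)$, $b_1=1$ and $b_2=\beta/(r_2f_2)$, with $\beta$ near $A$. Since $A>r_2f_1$, we have $f_1<f_2b_2$. Take $b_3$ so large that $f_3b_3>f_2b_2$ and $D:=r_3f_3b_3>A$. Then $L_{n+1}=\Phi B$ is triangular with simple spectrum, and its smallest eigenvalue is $f_1$.

Set $w=(1,\sigma\tau^3,\tau)$ and
$$B_{32}=\tau,\qquad B_{21}=\Big(\frac{f_1}{f_2}-b_2\Big)\sigma\tau^3,\qquad B_{31}=\Big(\frac{f_1}{f_3}-b_3\Big)\tau-\sigma\tau^4.$$
Then $\Phi Bw=f_1w$. Hence $L_{n+2}=(R\Phi+\eta\,ww^\top)B$, where $\eta=f(1)/|w|^2$. In the basis $(w,e_2,e_3)$, its matrix is
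$$P=\begin{pmatrix}r_1f_1+\eta\,w^\top Bw&\eta(\tau^2+\sigma b_2\tau^3)&\eta b_3\tau\\ \sigma f_1(r_2-r_1)\tau^3&\beta&0\\ f_1(r_3-r_1)\tau&r_3f_3\tau&D\end{pmatrix}.$$
Consequently,
$$\tilde P_{12}(x)=\frac{f(1)\,x}{x-D}\,\tau^2+O(\tau^3),\qquad\tilde P_{21}(x)=\sigma f_1(r_2-r_1)\tau^3.$$
With $\sigma=\operatorname{sign}(r_2-r_1)$, their product is negative for $x$ near $A$ and small $\tau>0$. Lemma A.1 gives the result with $i=n+2$.

**Case 2: $r\equiv\rho$ on $\{2,3,\dots\}$.** Here $\rho<1$. Up to a constant factor, $f(k)=\rho^k$ for $k\ge2$ and $f(1)=\phi\rho$, where $\phi>0$ and $\phi\ne1$.

Put $g_1=\rho^{n-1}$, $g_2=\rho^{n-p_2}$, $w=w_{n+1}$ and $w'=w_{n+2}$. Dividing $L_j$ by $\rho^{j-n}$ for $j=n+1,n+2,n+3$ gives
$$\begin{aligned}L&=\operatorname{diag}(g_1,g_2,\phi)\,B,\\ L'&=L+\big((1-\phi)\,e_3e_3^\top+\phi\rho^{-1}ww^\top\big)B,\\ L''&=L'+\big((1-\phi)\rho^{-1}ww^\top+\phi\rho^{-2}w'w'^\top\big)B.\end{aligned}$$

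Let $A=g_2+\phi\rho^{-2}$, $b_2=1$ and $b_3=\beta$, with $\beta$ near $A$. Make the following choices in order:

1. Take $n-p_2$ so large that $g_2<\phi A$.
2. Take $b_1$ so large that $\min(1,\phi)\,b_1/\rho>A$.
3. Keeping $n-p_2$ fixed, take $n$ so large that $p_2>1$ and $d:=g_1b_1<g_2$.

Put $D'=d+\phi b_1/\rho$ and $D=d+b_1/\rho$. Both exceed $A$. Set $B_{21}=B_{31}=\tau$ and $B_{32}=\sigma\tau$. At $\tau=0$,
$$L=\operatorname{diag}(d,g_2,\phi\beta),\qquad L'=\operatorname{diag}(D',g_2,\beta),\qquad L''=\operatorname{diag}(D,A,\beta).$$
The first two matrices have simple spectrum, and their smallest eigenvalues belong to $e_1$ and $e_2$ respectively. First-order perturbation of these eigenvectors gives, up to $O(\tau^2)$,
$$\begin{aligned}w&=e_1+\frac{g_2\tau}{d-g_2}\,e_2+\frac{\phi\tau}{d-\phi\beta}\,e_3,\\ w'&=e_2+\frac{\phi g_2\tau}{\rho\,(d-g_2)(g_2-D')}\,e_1+\frac{\sigma\tau}{g_2-\beta}\,e_3.\end{aligned}$$
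To the same order,
$$w'^\top Be_3=\frac{\sigma\beta\tau}{g_2-\beta},\qquad e_3^\top Bw=\frac{d\,\tau}{d-\phi\beta},\qquad w^\top Bw'=\frac{g_2\tau}{D'-g_2}.\tag{9}$$

Let $P$ be the matrix of $L''$ in the basis $(w',e_3,w)$. Then $P(0,\beta)=\operatorname{diag}(A,\beta,D)$, and its off-diagonal entries are $O(\tau)$. Since $w$ and $e_3$ are eigenvectors of $L$, and $w'$ is an eigenvector of $L'$, we have exactly
$$\begin{aligned}P_{21}&=0,&P_{12}&=\phi\rho^{-2}\,w'^\top Be_3,\\ P_{23}&=(1-\phi)\,e_3^\top Bw,&P_{31}&=(1-\phi)\rho^{-1}\,w^\top Bw'.\end{aligned}$$
By (9),
$$\tilde P_{12}\tilde P_{21}=\frac{P_{12}P_{23}P_{31}}{x-D}+O(\tau^4)=\sigma(1-\phi)^2\,c(x,\beta)\,\tau^3+O(\tau^4),$$
where $c$ is continuous, independent of $\sigma$, and $c(A,A)\ne0$. Choose $\sigma=-\operatorname{sign}c(A,A)$. Lemma A.1 gives the result with $i=n+3$. ∎
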